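# CONVEX, CONCAVE OR QUADRATIC: THE LOSSES THAT ADMIT THE RESIDUAL TEST IN A PROXIMAL DC NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The proximal Newton-type method of Zhu, Wu and Li minimizes a smooth loss plus a difference of convex (DC) regularizer, and it skips the line search when a residual test is passed. We determine for which $C^2$ losses with $L$-Lipschitz gradient this is safe, that is, for which the residual tends to zero for all parameter values and all real-valued DC regularizers that make the objective coercive. With arbitrary bounded positive semidefinite Hessian approximations, the safe losses are exactly the convex, the concave and the quadratic ones. For exactly solved subproblems in dimension at least two, we also characterize the safe losses for every continuous rule of choosing the Hessian approximation. In that setting, the least lower bound on the eigenvalues of the approximations that makes all such losses safe is $(\sqrt2-1)L$.

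**Key words:** *nonconvex composite optimization, DC regularizer, proximal Newton-type method, residual test, cycling*

**Mathematics Subject Classification:** *90C26, 90C53, 26B25*

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g_1(x)-g_2(x).\tag{1.1}$$

Throughout, the loss $f:\mathbb R^n\to\mathbb R$ is $C^2$ with an $L$-Lipschitz gradient, $L>0$. The function $g_1$ is closed, proper and convex, and $g_2$ is real-valued and convex. Typical instances combine a least squares, logistic or Cauchy loss with the SCAD, MCP or capped $\ell_1$ penalty. We call the regularizer $(g_1,g_2)$ *admissible* if $g_1$ is also real-valued and $F$ is coercive.

A proximal Newton-type method for (1.1) replaces $f$ by a convex quadratic model and $g_2$ by an affine minorant. It must then decide whether to accept the minimizer of the resulting subproblem. The usual criterion is sufficient decrease of $F$; see [13, 8, 11] for DC problems and [7, 15] for nonconvex $f$ with $g_2=0$.

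This criterion may reject unit steps near a solution. For convex $f$ and $g_2=0$, Mordukhovich et al. [10] therefore accept a unit step whenever it reduces a recorded residual by a fixed factor and keeps $F$ below a fixed ceiling. Similar tests are familiar from Levenberg–Marquardt methods [4]. Lee and Wright [6] recently noted that the strategy of [10] need not be monotone, and they designed a monotone alternative for convex problems.

Zhu, Wu and Li [16] carried the residual test over to (1.1) in their inexact regularized proximal Newton-type method (IRP). Their Theorem 2.5 asserts, for every $f$ with $F$ bounded below, that the residual has lower limit zero and that all accumulation points of a bounded run are critical. No positive lower bound on the Hessian approximations is required. However, a small residual says little about the value of a nonconvex function. In addition, the IRP evaluates the residual at the new point with a subgradient of $g_2$ taken at the old point. We shall see that both assertions can fail. This leads to our question: *for which losses is the residual test safe?*

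Convexity is the expected answer, but it is not the correct one. Our contributions are as follows.

(1) The residual tends to zero for all admissible regularizers, all parameter values and all bounded positive semidefinite Hessian approximations **if and only if $f$ is convex, concave or quadratic** (Theorem 3.5(a)). Indefinite quadratics are included. Necessity already holds for affine $g_2$, so it also applies to the method of [10].

(2) For $n\ge2$ and exactly solved subproblems, we characterize the safe losses for each continuous rule $B_k=B(x_k)$ by a two-point condition (Theorem 3.5(b)). If the condition fails and the regularization cap $\bar\alpha$ is small, then some admissible regularizer produces a cycle of noncritical points that attracts an open set of starting points (Theorem 3.4). The nonconvex loss, Hessian rule and parameters tested in [16] are of this kind (Example 3.7).

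(3) In the setting of (2), the least bound $\lambda_{\min}(B_k)\ge\lambda_*$ that makes all losses with $-L_-I\preceq\nabla^2f\preceq L_+I$ safe is $\lambda_*=\sqrt{L_-(L_-+L_+)}-L_-$ (Theorem 3.6).

(4) Every real-valued DC regularizer that is bounded below and has nonaffine $g_2$ produces, for some loss, a noncritical 3-cycle with exact Hessians (Theorem 3.8).

To our knowledge, the residual test of [10] had been justified, as a guarantee that all accumulation points are critical, only for convex problems. The geometric step in (1) is a version for graphs of the classical theorem that surfaces of order two are essentially convex or quadrics [9, 2]; we give a direct proof. Constructing unfavorable runs by interpolation is a standard idea; see, e.g., [3, 5].

Section 2 recalls the IRP and proves the convergence results. Section 3 constructs the counterexamples and completes the classification. Section 4 concludes.

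## 2 The Algorithm and Its Convergence

In this section we state the method of [16] and give two sufficient conditions for its convergence. We begin with the notion of solution.

**Definition 2.1.** A point $x$ is *critical* for (1.1) if $0\in\nabla f(x)+\partial g_1(x)-\partial g_2(x)$.

"Quadratic" means a polynomial of degree at most two. We write

$$D(y,x):=f(y)-f(x)-\nabla f(x)^T(y-x).$$

Then

$$|D(y,x)|\le\tfrac L2\|y-x\|^2,\qquad D(y,x)+D(x,y)=(\nabla f(y)-\nabla f(x))^T(y-x).\tag{2.1}$$

Let $\mathrm{Prox}_{g_1}(u)$ be the minimizer of $g_1+\frac12\|\cdot-u\|^2$. Given $x_k$ and $\xi_k\in\partial g_2(x_k)$, set

$$\mathcal G_k(x):=x-\mathrm{Prox}_{g_1}(x-\nabla f(x)+\xi_k),\qquad \alpha_k:=\min\{\bar\alpha,\,c\|\mathcal G_k(x_k)\|^\rho\}.$$

Put $H_k:=B_k+\alpha_kI$, where for some constant $M$,

$$B_k\in\mathcal S^n_+\quad\text{and}\quad\|B_k\|\le M\quad\text{for all }k.\tag{2.2}$$

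The subproblem and its residual are given by

$$q_k(x):=(\nabla f(x_k)-\xi_k)^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k)+g_1(x),$$

$$r_k(x):=x-\mathrm{Prox}_{g_1}\big(x-\nabla f(x_k)+\xi_k-H_k(x-x_k)\big).$$

An approximate minimizer $\hat x_k$ of $q_k$ must satisfy

$$\|r_k(\hat x_k)\|\le\nu\min\{1,\|\mathcal G_k(x_k)\|^\varrho\}\,\|\mathcal G_k(x_k)\|,\qquad q_k(\hat x_k)\le q_k(x_k).\tag{2.3}$$

---

**Algorithm 1** (the IRP of [16])

Take $\mu\in(0,1/2)$, $\sigma,\gamma\in(0,1)$, $\nu\in[0,1)$, $\rho\in(0,1]$, $\varrho,c,\bar\alpha>0$, $x_0\in\operatorname{dom}g_1$ and $C>F(x_0)$. For $k=0,1,\dots$:

1. Select $B_k$ as in (2.2) and $\xi_k\in\partial g_2(x_k)$. Stop if $\mathcal G_k(x_k)=0$.
2. Build $q_k$.
3. Find $\hat x_k$ satisfying (2.3), and put $d_k:=\hat x_k-x_k$.
4. *(Residual test.)* If $k=0$, put $\vartheta_1:=\|\mathcal G_0(x_0)\|$. If $k\ge1$, $\|\mathcal G_k(\hat x_k)\|\le\sigma\vartheta_k$ and $F(\hat x_k)\le C$, put $t_k:=1$ and $\vartheta_{k+1}:=\|\mathcal G_k(\hat x_k)\|$, and skip Step 5. In the remaining case put $\vartheta_{k+1}:=\vartheta_k$.
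5. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(x_k+td_k)\le F(x_k)-\mu\alpha_kt\|d_k\|^2.\tag{2.4}$$
6. Put $x_{k+1}:=x_k+t_kd_k$.

---

If the algorithm stops, then $x_k$ is critical. A *run* is an infinite sequence generated by the algorithm. It is *exact* if $\hat x_k$ minimizes $q_k$ for every $k$, that is,

$$\xi_k-\nabla f(x_k)-H_kd_k\in\partial g_1(\hat x_k).\tag{2.5}$$

Since $F(x_k)\le C$ for all $k$, every run is bounded when the regularizer is admissible.

Let $K$ be the set of iterations at which Step 5 is skipped. Put $\varepsilon_k:=\|\mathcal G_k(\hat x_k)\|$ for $k\in K$, and $\varepsilon_k:=0$ otherwise. Step 4 gives

$$\varepsilon_k\le\vartheta_1,\qquad\sum_k\varepsilon_k\le\frac{\sigma\vartheta_1}{1-\sigma}.\tag{2.6}$$

**Remark 2.2.** The proof of [16, Theorem 2.5] treats $\varepsilon_k$, $k\in K$, as if it were $\|\mathcal G_{k+1}(x_{k+1})\|$, although the first uses $\xi_k$ and the second uses $\xi_{k+1}$. It also passes from a vanishing lower limit to arbitrary convergent subsequences. Theorems 3.4 and 3.3, respectively, show that neither step can be repaired in general.

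For inexact runs we need some regularity of $g_1$.

**Assumption 2.1.** At least one of the following holds:

(a) the run is exact;

(b) $g_1$ is real-valued and Lipschitz on $\mathbb R^n$;

(c) the run is bounded, and $g_1$ is Lipschitz on bounded subsets of its domain.

Admissible regularizers satisfy (c). The first of the next two lemmas collects estimates that are essentially those of [10, Lemma 3.2] and [16, Lemma 2.4].

**Lemma 2.3.** *Let $\bar M:=1+M+\bar\alpha$. Every run satisfies*

$$(1-\nu)\|\mathcal G_k(x_k)\|\le\bar M\|d_k\|,\qquad\alpha_k\|d_k\|\le2\bar M\|\mathcal G_k(x_k)\|,\tag{2.7}$$

$$F(x_k)-F(\hat x_k)\ge\chi\,d_k^TH_kd_k-D(\hat x_k,x_k),\tag{2.8}$$

*where $\chi=1/2$ in general and $\chi=1$ for exact runs. Moreover, with $c_1:=\mu\gamma\min\{1/\bar\alpha,(1-2\mu)/L\}$,*

$$F(x_k)-F(x_{k+1})\ge c_1\alpha_k^2\|d_k\|^2\qquad(k\notin K).\tag{2.9}$$

*Proof.* Drop the index $k$, and write $x=x_k$, $y=\hat x_k$, $G=\mathcal G_k(x)$ and $r=r_k(y)$. We have

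$$G-\nabla f(x)+\xi\in\partial g_1(x-G),\qquad r-\nabla f(x)+\xi-Hd\in\partial g_1(y-r).$$

Monotonicity of $\partial g_1$ gives $(G-r+Hd)^T(G-r+d)\le0$. Hence

$$\|G-r\|^2+\alpha\|d\|^2\le\bar M\|G-r\|\|d\|.$$

Since $(1-\nu)\|G\|\le\|G-r\|\le2\|G\|$, we obtain (2.7).

Let $\Delta:=g_1(x)-g_1(y)-(\nabla f(x)-\xi)^Td$. Then $\Delta\ge\frac12d^THd$ by (2.3), and $\Delta\ge d^THd$ under (2.5). Convexity of $g_1$ and $g_2$ yields

$$F(x)-F(x+td)\ge t\Delta-D(x+td,x)\qquad(0\le t\le1).$$

The case $t=1$ is (2.8). By (2.1), the right side is at least $\frac t2(\alpha-Lt)\|d\|^2$. So (2.4) holds for $t\le\min\{1,(1-2\mu)\alpha/L\}$, and $t_k$ is at least $\gamma$ times this bound. This proves (2.9). □

The residual test supplies a second bound, in which the arguments of $D$ are *reversed*. For $\varepsilon_k=0$ it is the usual descent inequality of the DC algorithm [12].

**Lemma 2.4.** *Under Assumption 2.1 there is a constant $C_1$ such that*

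$$F(x_k)-F(x_{k+1})\ge D(x_k,x_{k+1})-C_1(1+\|d_k\|)\varepsilon_k\qquad(k\in K).\tag{2.10}$$

*Proof.* Keep the previous notation and let $e:=\mathcal G_k(y)$. Then $u:=e-\nabla f(y)+\xi$ belongs to $\partial g_1(y-e)$. With $\Gamma:=g_1(y)-g_1(y-e)-u^Te$, we have

$$g_1(x)-g_1(y)\ge-u^Td-\Gamma,\qquad g_2(y)-g_2(x)\ge\xi^Td,\qquad f(x)-f(y)=D(x,y)-\nabla f(y)^Td.$$

Adding these relations gives

$$F(x)-F(y)\ge D(x,y)-e^Td-\Gamma.$$

It remains to bound $\Gamma$. In case (a), let $v\in\partial g_1(y)$ be the vector in (2.5). Then

$$\Gamma\le(v-u)^Te=(\nabla f(y)-\nabla f(x)-Hd-e)^Te\le(L+\bar M)\|d\|\|e\|.$$

In case (b), $\Gamma\le2\Lambda\|e\|$, where $\Lambda$ is a Lipschitz constant of $g_1$. In case (c), the vectors $y$, $e$, $\xi$ and $u$ are bounded over $k\in K$, and $y,y-e\in\operatorname{dom}g_1$. So $\Gamma$ is again at most a fixed multiple of $\|e\|$. □

We can now prove the first convergence theorem.

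**Theorem 2.5.** *Let $f$ be convex, concave or quadratic, let $F$ be bounded below, and let the run satisfy Assumption 2.1. Then $\sum_k\alpha_k^2\|\mathcal G_k(x_k)\|^2<\infty$. In particular,*

$$\lim_{k\to\infty}\|\mathcal G_k(x_k)\|=0,\tag{2.11}$$

*and all accumulation points are critical.*

*Proof.* Put $c_2:=\min\{1/(4\bar\alpha),1/(32L)\}$. We claim that for $k\in K$, with $x=x_k$ and $y=x_{k+1}$,

$$F(x)-F(y)\ge c_2\alpha^2\|d\|^2-C_1(1+\|d\|)\varepsilon_k.\tag{2.12}$$

If $D(y,x)\le\alpha\|d\|^2/4$, this follows from (2.8). That case always occurs when $f$ is concave.

Suppose now that $D(y,x)>\alpha\|d\|^2/4$. If $f$ is quadratic, then $D(x,y)=D(y,x)\ge c_2\alpha^2\|d\|^2$. If $f$ is convex, then (2.1) gives $\|\nabla f(y)-\nabla f(x)\|\ge\alpha\|d\|/4$. The standard inequality for convex functions with $L$-Lipschitz gradient [1, Theorem 5.8] then gives

$$D(x,y)\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L}\ge c_2\alpha^2\|d\|^2.$$

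In both cases (2.10) implies (2.12).

Next we remove the term $\|d\|\varepsilon_k$. If $\alpha_k<\bar\alpha$, then $\|\mathcal G_k(x_k)\|<(\bar\alpha/c)^{1/\rho}$, and (2.7) gives

$$\|d\|\le(2\bar M/c)\|\mathcal G_k(x_k)\|^{1-\rho},$$

which is bounded independently of $k$. If $\alpha_k=\bar\alpha$, then Young's inequality and (2.6) give

$$C_1\|d\|\varepsilon_k\le\frac{c_2}2\alpha_k^2\|d\|^2+\frac{C_1^2\vartheta_1}{2c_2\bar\alpha^2}\,\varepsilon_k.$$

Together with (2.9), this shows that for some $C_2$ and all $k$,

$$F(x_k)-F(x_{k+1})\ge\min\{c_1,c_2/2\}\,\alpha_k^2\|d_k\|^2-C_2\varepsilon_k.$$

Summing over $k$ and using (2.6) and (2.7), we obtain the asserted summability. The definition of $\alpha_k$ then gives (2.11).

Finally, let $x_{k_i}\to\bar x$. The mapping $\partial g_2$ is locally bounded and has closed graph, so we may assume that $\xi_{k_i}\to\bar\xi\in\partial g_2(\bar x)$. By (2.11), $\bar x=\mathrm{Prox}_{g_1}(\bar x-\nabla f(\bar x)+\bar\xi)$. Thus $\bar x$ is critical. □

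Theorem 2.5 applies, for instance, to logistic regression with SCAD, MCP or capped $\ell_1$ as in [16]. There $g_1$ is a multiple of $\|\cdot\|_1$, so the run need not be bounded.

For other losses, the two bounds (2.8) and (2.10) suggest the following definition.

**Definition 2.6.** Let $B:\mathbb R^n\to\mathcal S^n_+$ be continuous. For $\alpha\ge0$ put

$$\Psi_\alpha(x,y):=\max\big\{D(x,y),\ (y-x)^T(B(x)+\alpha I)(y-x)-D(y,x)\big\}.$$

We call $(x,y)$ an *ascent pair* of $(f,B)$ if $\Psi_0(x,y)<0$.

**Theorem 2.7.** *Suppose that $(f,B)$ has no ascent pair. Then every bounded exact run with $B_k\succeq B(x_k)$ satisfies (2.11), and all its accumulation points are critical.*

*Proof.* We first show that $\Psi_\alpha(x,y)>0$ whenever $\alpha>0$ and $x\ne y$. This is clear unless

$$D(y,x)>(y-x)^TB(x)(y-x).\tag{2.13}$$

If (2.13) holds, it also holds with $x$ replaced by any nearby $x'$. Since there is no ascent pair, $D(x',y)\ge0$ for all such $x'$. If $D(x,y)$ were zero, then $x$ would be a local minimizer of $D(\cdot,y)$, and so $\nabla f(x)=\nabla f(y)$. By (2.1) we would have $D(y,x)=0$, contradicting (2.13). Hence $D(x,y)>0$.

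The steps $d_k$, $k\in K$, are bounded. By (2.8)–(2.10), there is a constant $C_2$ such that $\omega_k:=F(x_k)-F(x_{k+1})+C_2\varepsilon_k$ satisfies

$$\omega_k\ge\Psi_{\alpha_k}(x_k,x_{k+1})\quad(k\in K),\qquad\omega_k\ge c_1\alpha_k^2\|d_k\|^2\quad(k\notin K).$$

Thus $\omega_k>0$. Since $F$ is bounded below on bounded sets, (2.6) gives $\sum_k\omega_k<\infty$.

Fix $\epsilon>0$ and consider the indices with $\|\mathcal G_k(x_k)\|\ge\epsilon$. On these indices $\alpha_k$ and $\|d_k\|$ are bounded away from zero, by the definition of $\alpha_k$ and (2.7). The function $\Psi_\alpha$ is continuous and is nondecreasing in $\alpha$. By compactness, $\omega_k$ is also bounded away from zero on these indices, so there are finitely many of them. This proves (2.11), and criticality follows as in Theorem 2.5. □

## 3 Counterexamples and Classification

In this section we show that the conditions on $f$ in Theorems 2.5 and 2.7 are necessary. We treat in turn arbitrary Hessian approximations, prescribed Hessian approximations and prescribed regularizers.

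### 3.1 Problem (1.1) with arbitrary Hessian approximations

We need two geometric lemmas. The first is the analogue for graphs of the results in [9, 2].

**Lemma 3.1.** *If $f\in C^2(\mathbb R^n)$ is convex or concave on each line, then $f$ is convex, concave or quadratic.*

*Proof.* Write $A(x):=\nabla^2f(x)$. We use two observations.

(O1) If $v^TA(x)v>0$, then $f$ is convex on $x+\mathbb Rv$, and $D(x+tv,x)>0$ for $t\ne0$. The symmetric statement holds if $v^TA(x)v<0$.

(O2) If $A(x)$ is indefinite and $v^TA(x)v=0$, then $f$ is affine on $x+\mathbb Rv$. Indeed, an indefinite quadratic form has no local extremum. So $v$ is a limit of vectors on which the form is positive, and also of vectors on which it is negative. By (O1), $f$ is both convex and concave on the line.

*Case 1: no $A(x)$ is indefinite.* Suppose that $f$ is neither convex nor concave. Then the open sets $U:=\{\lambda_{\max}(A)>0\}$ and $V:=\{\lambda_{\min}(A)<0\}$ are nonempty, with $A\succeq0$ on $U$ and $A\preceq0$ on $V$.

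Pick $x'\in U$, and then $y\in V$ outside the proper affine subspace $x'+\ker A(x')$. The inequality $(y-x)^TA(x)(y-x)>0$ holds at $x=x'$, and hence for all $x$ near $x'$. Choose such an $x$ outside $y+\ker A(y)$. Then $(y-x)^TA(y)(y-x)<0$. So $f$ is neither convex nor concave on the line through $x$ and $y$, a contradiction.

*Case 2: some $A(x)$ is indefinite.* After a translation and subtraction of an affine function, $A(0)$ is indefinite, $f(0)=0$ and $\nabla f(0)=0$.

First let $n=2$. Choose linear coordinates $v=(s,t)$ in which $\frac12v^TA(0)v=st$. By (O1) and (O2),

$$\operatorname{sign}f(s,t)=\operatorname{sign}(st)\quad\text{on }\mathbb R^2.$$

On a line parallel to neither axis, $st$ has a zero and has the same nonzero sign near both ends. Hence $f$ is not affine on such a line. At a point with indefinite Hessian, (O2) provides two distinct lines on which $f$ is affine. These must be the horizontal and the vertical line through the point.

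Apply this at $(0,t)$ and $(s,0)$ for $|s|,|t|<\delta$, with $\delta$ small. The horizontal lines give $f(s,t)=sf(1,t)$ for all $s$ and $|t|<\delta$. The vertical lines show that $f(1,t)$ is linear for $|t|<\delta$. Thus $f(s,t)=st$ on the strip $|t|<\delta$. The Hessian is therefore indefinite along the whole $s$-axis. So $f$ is affine on every vertical line, and $f(s,t)=st$ everywhere.

For general $n$, let $v^TA(0)v\ne0$, and choose $w$ such that $w^TA(0)w$ has the opposite sign. The planar case, applied on $\operatorname{span}\{v,w\}$, gives $f(v)=\frac12v^TA(0)v$. Such vectors $v$ are dense, so $f$ is quadratic. □

**Lemma 3.2.** *Suppose that $f$ is not convex, concave or quadratic. Then there are a point $a$, a unit vector $u$ and $T>0$ such that $\psi(t):=D(a+tu,a)$ satisfies*

$$\psi''(0)<0,\qquad\psi(T)<0<\psi'(T).$$

*Moreover, with $b:=a+Tu$, the pair $(b,a)$ is an ascent pair for $B\equiv0$.*

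*Proof.* By Lemma 3.1, some $\varphi(t)=f(z+tu)$ with $\|u\|=1$ satisfies $\varphi''(t_1)<0<\varphi''(t_2)$. Reversing $u$ if necessary, we may take $t_1<t_2$. The minimum of $\varphi'$ on $[t_1,t_2]$ is attained at an interior point $t_*$, and

$$\varphi'(t_*)<s:=\min\{\varphi'(t_1),\varphi'(t_2)\}.$$

Let $t_3$ be the largest point of $[t_1,t_*]$ with $\varphi'(t_3)=s$. The mean value theorem gives $t_4\in(t_3,t_*)$ with $\varphi''(t_4)<0$. By the choice of $t_3$, we also have $\varphi'(t_4)<s\le\varphi'(t_2)$.

Put $a:=z+t_4u$. Then $\psi''(0)<0$, and $\psi'$ is negative for small $t>0$ and positive at $t_2-t_4$. Hence $T_0:=\inf\{t>0:\psi'(t)>0\}$ is positive and finite, and $\psi(T_0)<0$. Any $T$ sufficiently close to $T_0$ with $\psi'(T)>0$ has the required properties.

Finally, $D(b,a)=\psi(T)<0$ and $D(a,b)=T\psi'(T)-\psi(T)>0$. □

**Theorem 3.3.** *Let $n\ge1$, and suppose that $f$ is not convex, concave or quadratic. Then there are an admissible regularizer with $g_1\in C^1$ and $g_2$ linear, a point $x_0$, and constants $C>F(x_0)$ and $\alpha_*>0$ with the following property. For every $\bar\alpha\le\alpha_*$ and all values of the remaining parameters, some exact run visits a fixed noncritical point infinitely often.*

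*Proof.* Take $a,u,T,b,\psi$ from Lemma 3.2, and put

$$g_1:=L\operatorname{dist}^2(\cdot,[a,b]),\qquad g_2(x):=\nabla f(a)^Tx.$$

By (2.1), $F$ is coercive. For $0\le t\le T$ we have $\nabla g_1(a+tu)=0$ and

$$F(a+tu)=F(a)+\psi(t),\qquad u^T\nabla F(a+tu)=\psi'(t),\qquad\|\nabla F(a+tu)\|\le Lt.$$

Choose $m>0$ and $\tau\in(0,T/2]$ such that $\psi''\le-m$ on $[0,\tau]$ and $\psi(\tau)>\psi(T)$. Set

$$m_*:=\min\Big\{\frac{m\tau}T,\ \frac{\psi'(T)}T,\ \frac{\psi(\tau)-\psi(T)}{T^2}\Big\},$$

and let $\alpha_*:=m_*/2$, $x_0:=a+\tau u$ and $C:=F(a)$.

In terms of the coordinate $t$, consider three kinds of moves:

$$\text{(i) } t\to2t\ \ (0<t\le\tau/2),\qquad\text{(ii) }\tau\to T,\qquad\text{(iii) } T\to t\ \ (0<t\le\tau).$$

Since $\psi'(t)\le-mt$ on $[0,\tau]$, the definition of $m_*$ shows that each such move $x\to x+d$ satisfies

$$-\nabla F(x)^Td\ge m_*\|d\|^2,\qquad\|\nabla F(x)\|\le2L\|d\|.$$

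Moves (i) and (ii) also satisfy $F(x)-F(x+d)\ge m_*\|d\|^2$.

To realize a move from $x_k$, put

$$w:=-\nabla F(x_k)-\alpha_kd,\qquad B_k:=\frac{ww^T}{w^Td}.$$

Then $w^Td\ge m_*\|d\|^2/2$, so (2.2) holds with $M=2(2L+\bar\alpha)^2/m_*$. Moreover, $H_kd=-\nabla F(x_k)$, so $\hat x_k=x_k+d$ satisfies (2.5).

Moves (i) and (ii) satisfy (2.4) with $t=1$. They are therefore taken in full, whatever the outcome of the residual test.

Now let $x_k=b$, so that $k\ge1$. The mapping $\mathcal G_k$ does not depend on $k$, and $\psi'\ne0$ at all points visited so far. Hence $\vartheta_k>0$. The proximal mapping is nonexpansive and fixes $[a,b]$, so $\|\mathcal G_k(a+tu)\|\le Lt$. Choose $t=2^{-j}\tau$ with $j\ge1$ and $Lt\le\sigma\vartheta_k$. Since $F(a+tu)<C$, the residual test accepts move (iii).

After $j$ moves of type (i) and one of type (ii), the run is back at $b$. This point is not critical, because $\psi'(T)>0$. □

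The same sequence is a run for $g_1=0$. The only role of $g_1$ is to make $F$ coercive.

### 3.2 Problem (1.1) with prescribed Hessian approximations

When $g_2$ may be nonaffine, a single ascent pair produces a stronger failure. The ascent is made in one long step, and the run returns along a half circle in many short steps.

**Theorem 3.4.** *Let $n\ge2$, let $B:\mathbb R^n\to\mathcal S^n_+$ be continuous, and suppose that $\Psi_{\bar\alpha}(b,a)<0$. Then there are*

- *an admissible regularizer with $g_2$ piecewise affine and $F(a)>0$,*
- *noncritical points $p_0=a,p_1,\dots,p_N=b$, and*
- *a neighborhood $U$ of $a$*

*with the following property. For every $x_0\in U$, every $C>\max\{F(x_0),F(a)\}$ and all values of the remaining parameters, the exact run with $B_k=B(x_k)$ satisfies*

$$x_k=p_{k\bmod(N+1)}\qquad(k\ge1).$$

*In particular, $\inf_k\|\mathcal G_k(x_k)\|>0$.*

*Proof.* Put $\kappa:=-\Psi_{\bar\alpha}(b,a)>0$.

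*The polygon.* For $N\ge2$, place $p_0=a,\dots,p_N=b$ at equal distances on a half circle with diameter $[a,b]$, and let $P$ be their convex hull. Indices are taken modulo $N+1$. Let $s_i:=p_{i+1}-p_i$, and let $u_i$ be the outer unit normal to the edge $[p_i,p_{i+1}]$ in the plane of $P$. Then

$$u_i^Ts_i=0,\qquad u_i^T(p_j-p_i)=u_i^T(p_j-p_{i+1})<0\quad(j\ne i,i+1).\tag{3.1}$$

Set $F_i:=\kappa-i\kappa/(2N)$ for $0\le i\le N$. For $i<N$ we have $F_i-F_{i+1}=\kappa/(2N)$. On the other hand, $\|s_i\|^2$ and $\Psi_{\bar\alpha}(p_i,p_{i+1})$ are $O(N^{-2})$ uniformly in $i<N$, by (2.1) and the boundedness of $B$ on the half circle. For the last edge,

$$F_N-F_0=-\kappa/2>-\kappa=\Psi_{\bar\alpha}(p_N,p_0).$$

We can therefore fix $N$, and then $\delta>0$, such that

$$F_i-F_{i+1}-\delta>\Psi_{\bar\alpha}(p_i,p_{i+1})\ \text{ for all }i,\qquad F_0-F_1>\bar\alpha\|s_0\|^2.\tag{3.2}$$

*The function $g_2$.* For $R>0$ define

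$$h_i:=f(p_i)-F_i,\qquad\zeta_i:=\frac{h_{i+1}-h_i-\delta}{\|s_i\|^2}\,s_i+Ru_i,\qquad g_2(x):=\max_i\{h_i+\zeta_i^T(x-p_i)\}.$$

The $i$th affine function equals $h_i$ at $p_i$ and $h_{i+1}-\delta$ at $p_{i+1}$. By (3.1), its values at the other vertices tend to $-\infty$ as $R\to\infty$. For large $R$ we thus have $g_2(p_i)=h_i$, and $\nabla g_2=\zeta_i$ near $p_i$.

*The function $g_1$.* Consider the vectors

$$w_i(\alpha):=\nabla f(p_i)-\zeta_i+(B(p_i)+\alpha I)s_i\quad(0\le\alpha\le\bar\alpha),\qquad w_i':=\nabla f(p_{i+1})-\zeta_i.$$

Since $\zeta_i^Ts_i=f(p_{i+1})-f(p_i)+F_i-F_{i+1}-\delta$, inequality (3.2) gives

$$w_i(\alpha)^Ts_i=s_i^T(B(p_i)+\alpha I)s_i-D(p_{i+1},p_i)-(F_i-F_{i+1}-\delta)<0,$$

$$(w_i')^Ts_i=D(p_i,p_{i+1})-(F_i-F_{i+1}-\delta)<0.$$

These inequalities are the case $j=i$ of

$$w^T(p_j-p_{i+1})>0\quad\text{for all } j\ne i+1,\quad\text{where } w=w_i(\alpha)\text{ or }w=w_i'.\tag{3.3}$$

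By (3.1), the other cases of (3.3) hold for large $R$, uniformly in $\alpha\in[0,\bar\alpha]$. Fix such an $R$. Choose $\Lambda$ larger than the maximum norm of all these vectors, and put

$$g_1:=\Lambda\operatorname{dist}(\cdot,P)+L\operatorname{dist}^2(\cdot,P).$$

Then $F$ is coercive, and $F(p_i)=F_i$. For $p\in P$, the set $\partial g_1(p)$ consists of the normal vectors to $P$ at $p$ of norm at most $\Lambda$. Hence (3.3) yields

$$-w_i(\alpha)\in\partial g_1(p_{i+1}),\qquad-w_i'\in\partial g_1(p_{i+1}).\tag{3.4}$$

No $p_i$ is critical. Indeed, $(\zeta_i-\nabla f(p_i))^Ts_i\ge-w_i(0)^Ts_i>0$, whereas $v^Ts_i\le0$ for all $v\in\partial g_1(p_i)$.

*The run.* Suppose that $x_k=p_i$ with $k\ge1$. The first inclusion in (3.4) gives $\hat x_k=p_{i+1}$, and the second gives $\mathcal G_k(\hat x_k)=0$. Also $F(\hat x_k)\le F(a)<C$. The residual test is passed, so $x_{k+1}=p_{i+1}$.

If $x_0$ is close to $a$, then $\xi_0=\zeta_0$ and $\mathcal G_0(x_0)\ne0$. The vector $\nabla f(x_0)-\zeta_0+H_0(p_1-x_0)$ is close to $w_0(\alpha_0)$, uniformly in $\alpha_0\in[0,\bar\alpha]$. It therefore satisfies (3.3) with $i=0$ and has norm less than $\Lambda$. Thus $\hat x_0=p_1$. By the last inequality in (3.2) and the continuity of $F$, the line search accepts $t_0=1$. □

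Combining the preceding results gives the classification.

**Theorem 3.5.** *Fix $f$. In the statements below, runs are taken over all admissible regularizers, starting points and parameter values.*

*(a) The following are equivalent:*

- *(i) $f$ is convex, concave or quadratic;*
- *(ii) every run satisfies $\|\mathcal G_k(x_k)\|\to0$;*
- *(iii) all accumulation points of every exact run with affine $g_2$ are critical.*

*If $n\ge2$, they are also equivalent to each of the following:*

- *(iv) every exact run satisfies $\liminf_k\|\mathcal G_k(x_k)\|=0$;*
- *(v) every exact run has at least one critical accumulation point.*

*(b) Let $n\ge2$, and let $B:\mathbb R^n\to\mathcal S^n_+$ be continuous. Restrict attention to exact runs with $B_k=B(x_k)$. Then each of (ii), (iv) and (v) holds if and only if $(f,B)$ has no ascent pair.*

*Proof.* All runs considered are bounded, so (ii) implies (iii), (iv) and (v). Theorem 2.5 shows that (i) implies (ii), and Theorem 3.3 shows that (iii) implies (i).

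If $(b,a)$ is an ascent pair, then $\Psi_{\bar\alpha}(b,a)<0$ for small $\bar\alpha$. For $n\ge2$, Theorem 3.4 then gives a run violating (ii), (iv) and (v). Together with Theorem 2.7, this proves (b). If (i) fails, Lemma 3.2 provides an ascent pair for $B\equiv0$, which completes (a). □

We next compute the lower bound on the Hessian approximations that is needed when only curvature bounds on $f$ are known.

**Theorem 3.6.** *Let $L_-,L_+>0$, and let $\mathcal F$ be the class of $C^2$ losses with $-L_-I\preceq\nabla^2f\preceq L_+I$. Put*

$$\lambda_*:=\sqrt{L_-(L_-+L_+)}-L_-.$$

*(a) If $f\in\mathcal F$, every bounded exact run with $B_k\succeq\lambda_*I$ satisfies (2.11).*

*(b) Let $n\ge2$ and $0\le\lambda<\lambda_*$. Then there is $f\in\mathcal F$ for which the conclusion of Theorem 3.4 holds with $B\equiv\lambda I$ and every sufficiently small $\bar\alpha$.*

*For $L_-=L_+=L$, the threshold is $(\sqrt2-1)L$.*

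*Proof.* For $d=y-x\ne0$, let $h(t):=d^T\nabla^2f(x+td)d/\|d\|^2\in[-L_-,L_+]$. Taylor's formula gives

$$D(y,x)=\|d\|^2\int_0^1(1-t)h(t)\,dt,\qquad D(x,y)=\|d\|^2\int_0^1t\,h(t)\,dt.$$

Put $s:=\sqrt{L_-/(L_-+L_+)}$, and note that $1-t=(1-t/s)+(1/s-1)t$. If $D(x,y)<0$, then

$$\int_0^1(1-t)h\,dt\le\int_0^1\Big(1-\frac ts\Big)h\,dt\le\frac{L_+s}2+\frac{L_-(1-s)^2}{2s}=\lambda_*.$$

So $(f,\lambda_*I)$ has no ascent pair, and (a) follows from Theorem 2.7.

For (b), let $h_*$ equal $L_+$ on $(-\infty,s)$ and $-L_-$ on $[s,\infty)$. Then

$$\int_0^1th_*\,dt=0,\qquad\int_0^1(1-t)h_*\,dt=\lambda_*.$$

Replace the jump by linear interpolation on $[s-\eta,s]$. For small $\eta>0$, the resulting continuous function $h\le h_*$ satisfies $\int_0^1th\,dt<0$ and $\int_0^1(1-t)h\,dt>\lambda$. Let $e_1$ be the first coordinate vector, and take $f(x)=\varphi(e_1^Tx)$ with $\varphi''=h$. Then $f\in\mathcal F$, and $(0,e_1)$ is an ascent pair of $(f,\lambda I)$. □

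**Example 3.7.** The nonconvex experiment in [16, Section 3.2] uses

$$f(x)=\frac12\sum_{i=1}^n\log\big(1+100(x_i-1)^2\big),\qquad B(x)=\nabla^2f(x)+\max\{0,-\lambda_{\min}(\nabla^2f(x))\}I,$$

with $\bar\alpha=10^{-4}$ and $C=2F(x_0)$. Take $b=(0.9,\dots,0.9)^T$ and $a=(1.7,\dots,1.7)^T$. Then $B(b)=0$, and

$$D(b,a)=n(1.12-\log5)<0,\qquad D(a,b)=n(4+\log5),\qquad\|a-b\|^2=0.64\,n.$$

Hence $\Psi_{\bar\alpha}(b,a)<0$ for every $\bar\alpha\le8$. Since $F(a)>0$ in Theorem 3.4, the choice $C=2F(x_0)$ is allowed for $x_0$ near $a$. For every $n\ge2$, the method with these settings and exactly solved subproblems therefore cycles from an open set of starting points, for some admissible regularizer. That regularizer is not one of those tested in [16], so the computations reported there are not contradicted.

### 3.3 Problem (1.1) with a prescribed regularizer

Finally, we fix the regularizer and let the loss vary. If $g_2$ is affine and $F$ is bounded below, the argument of [10, 16] correctly gives $\liminf_k\|\mathcal G_k(x_k)\|=0$ for every $f$. Indeed, one uses (2.6) when $K$ is infinite, and (2.7) and (2.9) when $K$ is finite. Among real-valued regularizers that are bounded below, no others have this property.

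**Theorem 3.8.** *Let $g_1,g_2$ be real-valued and convex, with $g_1-g_2$ bounded below and $g_2$ not affine. Fix all parameters of Algorithm 1 except $x_0$ and $C$. Then there are a coercive $C^\infty$ loss $f$ with bounded Hessian and a point $x_0$ with the following property. For every $C>F(x_0)$, the exact run with $B_k=\nabla^2f(x_k)$ satisfies (2.2) and cycles through three noncritical points.*

*If $n=1$, then $f$ can be taken to be a Cauchy regression loss $\frac12\sum_j\log(1+(a_jx-b_j)^2)$.*

*Proof.* The set $E$ where both $g_1$ and $g_2$ are differentiable is dense, and both gradients are continuous relative to $E$ [14, Theorem 25.5]. If $\nabla g_2$ had a constant value $\zeta$ on $E$, then every point of $E$ would minimize $g_2(x)-\zeta^Tx$, and $g_2$ would be affine. So there are $p_0,p_2\in E$ with

$$z:=\nabla g_2(p_0)-\nabla g_2(p_2)\ne0.$$

Choose $p_1\in E\setminus\{p_0,p_2\}$ such that $s_0:=p_1-p_0$ lies in the open cone $\{s:z^Ts>\|z\|\|s\|/2\}$. Taking $p_1$ close enough to $p_0$, we obtain

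$$\big(z+\nabla g_1(p_0)-\nabla g_1(p_1)\big)^Ts_0>\bar\alpha\|s_0\|^2.$$

Let $s_i:=p_{i+1}-p_i$, with indices modulo 3. Prescribe the gradients

$$\nabla f(p_0):=\nabla g_2(p_2)-\nabla g_1(p_0),\qquad\nabla f(p_i):=\nabla g_2(p_i)-\nabla g_1(p_{i+1})-2\bar\alpha s_i\quad(i=1,2).$$

For $i=0,1,2$, the vector $y_i:=\nabla g_2(p_i)-\nabla f(p_i)-\nabla g_1(p_{i+1})$ then satisfies $y_i^Ts_i>\bar\alpha\|s_i\|^2$. Monotonicity of $\nabla g_1$ gives $-\nabla F(p_i)^Ts_i\ge y_i^Ts_i>0$, so $p_i$ is not critical.

The prescribed gradients determine the value $\alpha^{(i)}\in(0,\bar\alpha]$ that $\alpha_k$ takes at $x_k=p_i$. Put $w_i:=y_i-\alpha^{(i)}s_i$, so that $w_i^Ts_i>0$, and prescribe

$$\nabla^2f(p_i):=\frac{w_iw_i^T}{w_i^Ts_i}\succeq0.$$

Prescribe also positive values $f(p_i)$ such that $F(p_i)-F(p_{i+1})=\bar\alpha\|s_i\|^2$ for $i=0,1$. Using cutoff functions, we obtain $f\in C^\infty$ with these data and with $f(x)=\|x\|^2$ outside a compact set.

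Start at $x_0=p_0$. At $x_k=p_i$ we have $H_ks_i=y_i$, so $\hat x_k=p_{i+1}$ by (2.5). The steps from $p_0$ and $p_1$ satisfy (2.4) with $t=1$, and are therefore taken in full. At $x_k=p_2$ we have $\xi_k-\nabla f(p_0)=\nabla g_1(p_0)$, so $\mathcal G_k(p_0)=0$. Since $F(p_0)<C$, the residual test accepts the step back to $p_0$.

Now let $n=1$. By Hermite interpolation, there is a nonconstant polynomial $Q$ that agrees with $\sqrt{e^{2f}-1}$ to second order at the three points. Then $\frac12\log(1+Q^2)$ has the prescribed data. The polynomial $1+Q^2$ has no real zeros, so it is a positive constant times a product of factors $1+(a_jx-b_j)^2$ with $a_j\ne0$. The corresponding Cauchy loss is coercive and has a bounded second derivative. It differs from $\frac12\log(1+Q^2)$ by a constant, so it produces the same cycle. □

Theorem 3.8 applies in particular to the SCAD, MCP and capped $\ell_1$ penalties, with the decompositions in [16, Table 1].

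## 4 Conclusion

Over admissible regularizers and arbitrary bounded positive semidefinite Hessian approximations, the residual test of the IRP is safe exactly for convex, concave and quadratic losses. For exact runs in dimension at least two, ascent pairs decide the question for every continuous Hessian rule, and they give the sharp eigenvalue threshold $(\sqrt2-1)L$. The failures come from Step 4 alone: without it, Lemma 2.3 gives (2.11) for every loss with $F$ bounded below.

Our convergence statements concern residuals and accumulation points, not the whole sequence of iterates. We have not classified properties (iv) and (v) for $n=1$, determined the sharp eigenvalue threshold for inexact runs, or treated inexact runs outside Assumption 2.1.
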